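# An Exact Inclusion Theorem for Annotated Defeasible Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inclusion theorem of Governatori and Maher orders eight inference rules of propositional annotated defeasible logic by strength, under Kunen's semantics. We represent these rules as infinite words over three letters, and let every ultimately periodic word define an inference rule. For this whole family we determine exactly which inclusions hold under the Kunen, Fitting, well-founded and sceptical partial stable semantics. Under Kunen's semantics and without fail-expressions, the rules form an infinite distributive lattice. With fail-expressions the original theorem is false, but two changes to the meta-program restore the entire lattice, for all annotated theories and all four semantics. For the eight original rules and the original meta-program, we also determine the inclusions under the sceptical stable, regular and L-stable semantics. Finally, we prove Governatori and Maher's conjecture that consequences under Kunen's semantics are computable in linear time.

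**Keywords:** defeasible logic, inference strength, proof standards, well-founded semantics

## 1 Introduction

Legal proof standards are meant to be ordered: a party who meets a demanding standard has also met the more lenient ones. When standards are modelled by the tags of defeasible logics (Governatori 2011), this ordering has to be proved. Governatori and Maher (2017), cited below as GM, introduced annotated defeasible logic so that several standards can be used in one theory. Their Inclusion Theorem (GM, Theorem 3) asserts that, under Kunen's semantics, positive conclusions grow and negative conclusions shrink along the chains

$$\delta^*,\ \delta,\ \partial,\ \sigma_\partial,\ \sigma_\delta,\ \sigma_{\delta^*}\qquad\text{and}\qquad \delta^*,\ \partial^*,\ \sigma_{\partial^*},\ \sigma_{\delta^*}. \tag{1}$$

Suppose that two equally credible witnesses disagree about consent, and that the defendant is liable if consent fails to be established:

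$$\Rightarrow \mathit{Consent},\qquad \Rightarrow\neg \mathit{Consent},\qquad \mathtt{fail}\ \partial\,\mathit{Consent}\Rightarrow \mathit{Liable}.$$

Consent is supported but not provable. The meta-program of GM treats a fail-expression as provable when its argument is not provable, and as supported when its argument is not supported. It therefore derives both $+\delta^*\mathit{Liable}$ and $-\sigma_{\delta^*}\mathit{Liable}$. Liability meets the strictest standard and fails the most lenient one, so the theorem does not hold as stated.

This raises three questions. For which theories does the ordering hold? Which parts of it survive under the other logic programming semantics considered by GM? And is there a principle behind (1) that applies to more than eight tags?

We answer these questions by writing a tag as a word. Its first letter says how conflicts about a claim are resolved, its second how conflicts about the premises of an objection are resolved, and so on. Inclusion then turns out to be a letter-by-letter comparison whose direction alternates. Our main result, Theorem 1, gives the exact comparison for four classes of theories under the Kunen and well-founded semantics. It also shows that an amended meta-program validates the full ordering for every annotated theory under both semantics. The same analysis proves the linear-time conjecture of GM (Conjecture 5).

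Section 2 fixes notation and Section 3 defines the tags. Section 4 states the main theorem, its consequences and the complexity bound. Section 5 treats stable models and their relatives, and Section 6 discusses earlier work. Full proofs are in the appendices.

## 2 Annotated Defeasible Theories

All theories are finite and propositional. A theory $D=(F,R,>)$ has facts $F$, rules $R$ (strict rules, defeasible rules and defeaters), and an acyclic superiority relation $>$ on $R$. The complement of a literal $q$ is ${\sim}q$. We write $R[q]$ for the rules with head $q$, and $R_{sd}[q]$ for those that are not defeaters.

A body element is $\mathtt{free}\ a$, or $d\ a$ for an annotation $d$, or a *fail-expression* $\mathtt{fail}\ L$ with $L$ of one of these two forms. An unannotated body literal, including any in a strict rule, counts as free. We distinguish four increasing classes of theories:

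- $\mathcal C_0$: every body element has the form $\mathtt{free}\ a$ (ordinary defeasible theories);
- $\mathcal C_1$: there are no fail-expressions;
- $\mathcal C_2$: there is no expression $\mathtt{fail}\ \mathtt{free}\ a$;
- $\mathcal C_3$: all annotated theories.

We use the following standard facts about finite propositional logic programs. Interpretations are three-valued, with values $0,\frac12,1$, and $J\subseteq J'$ means that $J'$ keeps every true or false value of $J$. Fitting's operator gives an interpretation $\Phi(J)$ in which an atom is true if one of its clause bodies is true in $J$, and false if all are false in $J$. The least fixpoint of $\Phi$ gives both the Fitting and the Kunen semantics (Fitting 1985; Kunen 1987).

A set $U$ of atoms is *unfounded* with respect to $J$ if each clause with head in $U$ has a body literal false in $J$ or a positive body atom in $U$. The well-founded model is reached from the empty interpretation by repeatedly making true the atoms true in $\Phi(J)$, and false the greatest unfounded set (Van Gelder et al. 1991). Partial stable models are fixpoints of $\Phi$, and the well-founded model is the least of them (Przymusinski 1990).

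Consequence is always sceptical. Thus "Kunen" below also covers the Fitting semantics, and "well-founded" also covers the partial stable semantics.

## 3 Tags as Words

We use three letters, ordered $\mathsf I<\mathsf T<\mathsf S$, for individual defeat, team defeat and support. A *tag* is an ultimately periodic infinite word $t=t_0t_1t_2\cdots$ over these letters. Its *opponent* is $t'=t_1t_2\cdots$. To decide a literal under $t$, we evaluate the rules for it under $t$, evaluate the rules against it under $t'$, and resolve the conflict by the method $t_0$.

Put $\sigma_d=\mathsf Sd$. The eight *classical* tags are the four principal tags

$$\delta^*=(\mathsf{IS})^\omega,\qquad \delta=(\mathsf{TS})^\omega,\qquad \partial^*=\mathsf I^\omega,\qquad \partial=\mathsf T^\omega$$

and their supports $\sigma_d$. We allow as an annotation any tag $d$ with

$$d_0\le d_1\ge d_2\le d_3\ge\cdots. \tag{2}$$

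The principal tags satisfy (2), and our counterexamples use no other annotations.

Let $\mathcal T$ be a finite set of tags that is closed under opponents and contains the classical tags, together with $\sigma_d$ for each annotation $d$ in $D$. For $t\in\mathcal T$, body elements are translated by

$$\langle\mathtt{free}\ a\rangle_t=h_t(a),\qquad
\langle d\ a\rangle_t=\begin{cases}h_d(a)&t_0\ne\mathsf S\\ h_{\sigma_d}(a)&t_0=\mathsf S,\end{cases}\qquad
\langle\mathtt{fail}\ L\rangle_t=\mathtt{not}\ \langle L\rangle_t .$$

Let $B_t(r)$ be the conjunction of the translated body elements of $r$.

The program $\mathcal P(D)$ contains the fact $\mathit{def}(q)$ for each $q\in F$, and the clause $\mathit{def}(q)\leftarrow \mathit{def}(a_1),\dots,\mathit{def}(a_n)$ for each strict rule $a_1,\dots,a_n\to q$. For all $t\in\mathcal T$, literals $q$, and rules $r\in R_{sd}[q]$ and $s\in R[{\sim}q]$, it also contains

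$$\begin{array}{lll}
(c1)& h_t(q)\leftarrow \mathit{def}(q)\\
(c2)& h_t(q)\leftarrow \mathtt{not}\ \mathit{def}({\sim}q),\ B_t(r),\ \mathtt{not}\ o_t(r) &\text{first literal omitted if }t_0=\mathsf S\\
(c3)& o_t(r)\leftarrow B_{t'}(s)&\text{if }t_0=\mathsf I\text{ and }r\not>s\\
(c4)& o_t(r)\leftarrow B_{t'}(s)&\text{if }t_0=\mathsf S\text{ and }s>r\\
(c5)& o_t(r)\leftarrow B_{t'}(s),\ \mathtt{not}\ e_t(s)&\text{if }t_0=\mathsf T\\
(c6)& e_t(s)\leftarrow B_t(r)&\text{if }t_0=\mathsf T\text{ and }r>s.
\end{array}$$

On the classical tags this is the meta-program of GM, unfolded on $D$, with duplicate atoms identified. For principal $d$, the predicates $h_d$, $h_{\sigma_d}$, $o_d$, $o_{\sigma_d}$ and $e_d$ are their `defeasibly`, `supported`, `overruled`, `beaten` and `defeated`. As their Theorem 1 requires, we take a definite literal to hold under every annotation. None of our counterexamples has facts or strict rules, so none depends on this reading.

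The *amended* program $\mathcal P^\circ(D)$ differs in two ways.

1. Fail-expressions are translated by $\langle\mathtt{fail}\ d\ a\rangle_t=\mathtt{not}\ h_d(a)$ and $\langle\mathtt{fail}\ \mathtt{free}\ a\rangle_t=\mathtt{not}\ h_{t'}(a)$. Thus $\mathtt{fail}\ d\ a$ always asks for $-d\,a$, and a free literal under $\mathtt{fail}$ is judged as an objection would be.
2. Clause (c4) is also included when $t_0=\mathsf T$. Thus a team must derive its conclusion through a member that is not itself beaten.

On $\mathcal C_1$ the two programs have the same conclusions under Kunen's semantics (Appendix A).

Given a program and a semantics, $+t(D)$ is the set of literals $q$ for which $h_t(q)$ is true, and $-t(D)$ the set for which it is false. Under the Kunen and well-founded semantics these sets do not depend on $\mathcal T$, because the value of an atom is determined by the clauses on which it depends. The sets $\pm\Delta(D)$ are defined from $\mathit{def}$ in the same way. Clause (c1) always gives $+\Delta(D)\subseteq+t(D)$ and $-t(D)\subseteq-\Delta(D)$, so we omit $\Delta$ from the statements below.

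## 4 Properties of the Tags

Four partial orders on the letters will occur:

- *chain*: $\mathsf I<\mathsf T<\mathsf S$;
- *fork*: only $\mathsf I<\mathsf T$ and $\mathsf I<\mathsf S$;
- *edge*: only $\mathsf I<\mathsf T$;
- *equality*.

A pair $(\le^+,\le^-)$ of these orders defines two orders on tags:

$$t\sqsubseteq^\pm u\quad\text{iff}\quad t_i\le^\pm u_i\text{ for all even }i,\ \text{ and }\ u_i\le^\mp t_i\text{ for all odd }i.$$

In particular,

$$t\sqsubseteq^\pm u\quad\text{iff}\quad t_0\le^\pm u_0\ \text{ and }\ u'\sqsubseteq^\mp t'. \tag{3}$$

**Theorem 1 (Exact Inclusion Theorem).** *Fix a program, a class of theories and a semantics, and take $(\le^+,\le^-)$ from the following table.*

| Program | Class | Kunen | Well-founded |
|---|---|---|---|
| $\mathcal P$ | $\mathcal C_0$ | (chain, chain) | (chain, fork) |
| $\mathcal P$ | $\mathcal C_1$ | (chain, chain) | (edge, edge) |
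| $\mathcal P$ | $\mathcal C_2$ | (edge, edge) | (edge, edge) |
| $\mathcal P$ | $\mathcal C_3$ | (equality, equality) | (equality, equality) |
| $\mathcal P^\circ$ | any of $\mathcal C_0,\dots,\mathcal C_3$ | (chain, chain) | (chain, chain) |

*Then, for all tags $t$ and $u$:*

*(a) $+t(D)\subseteq+u(D)$ for every $D$ in the class iff $t\sqsubseteq^+u$;*

*(b) $-u(D)\subseteq-t(D)$ for every $D$ in the class iff $t\sqsubseteq^-u$.*

Sufficiency is proved by one induction over all pairs of tags (Appendix B). For necessity, a small counterexample is moved to the position where the two words violate the order (Appendix C).

In the (chain, chain) entries the two orders on tags coincide, and we write $\sqsubseteq$. On the classical tags, $\sqsubseteq$ is exactly the order generated by (1). Hence the statement of GM is correct on $\mathcal C_1$. On $\mathcal C_2$, only the comparisons of $\delta^*$ with $\delta$ and of $\sigma_\delta$ with $\sigma_{\delta^*}$ remain, and on $\mathcal C_3$ none does. For $\mathcal P^\circ$ their entire statement holds on $\mathcal C_3$, under the well-founded semantics as well as Kunen's.

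**Corollary 2.** *In each (chain, chain) entry, the tags ordered by inference strength form a distributive lattice with least element $\delta^*$ and greatest element $\sigma_{\delta^*}$. The interval from $\delta$ to $\partial$ is isomorphic to the Boolean algebra of ultimately periodic subsets of $\mathbb N$. In particular, every finite partial order embeds in this interval.*

Thus infinitely many distinct logics lie between ambiguity propagation and ambiguity blocking. All of them satisfy (2), so all can be used as annotations. For instance, under $\mathsf{TST}^\omega$ an ambiguous direct objection blocks a claim, as under $\delta$, while an ambiguous objection three attacks away is disregarded, as under $\partial$.

Theorem 1 compares two tags at a time. There might also be laws that relate the conclusions of three or more tags about a literal. The next result shows that, in the (chain, chain) entries, all such laws follow from the inclusions. The *profile* of a literal $a$ is the map $f_a$ sending $t\in\mathcal T$ to the truth value of $h_t(a)$.

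**Theorem 3.** *In each (chain, chain) entry, a map $f:\mathcal T\to\{0,\frac12,1\}$ is the profile of a literal in some theory of the class iff it is monotone with respect to $\sqsubseteq$. For the classical tags, exactly 123 of the $3^8$ maps occur.*

GM gave a quadratic bound for computing consequences and conjectured a linear one. The ground program can have quadratic size, because (c3) and (c5) range over pairs of rules. We avoid constructing these clauses. As usual, time is measured on a random access machine with literals and rules numbered consecutively. The set $\mathcal T$ is given by tables for first letters, opponents and supports of annotations.

**Theorem 4.** *Under Kunen's semantics of $\mathcal P(D)$ or $\mathcal P^\circ(D)$, all the sets $\pm t(D)$ with $t\in\mathcal T$ can be computed in time $O(|\mathcal T|\cdot|D|)$, for every annotated theory $D$.*

The value of an annotated literal is that of an $h$-atom. Taking $\mathcal T$ to be the classical tags therefore proves Conjecture 5 of GM.

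## 5 Other Forms of Failure

GM consider three further semantics. Among the partial stable models, the *stable* models are the two-valued ones, the *regular* models have a maximal set of true atoms, and the *L-stable* models have a minimal set of undefined atoms.

In this section the program is $\mathcal P$, and $\mathcal T$ consists of the classical tags. Call $\delta,\delta^*,\sigma_\delta,\sigma_{\delta^*}$ *propagating*, and the other four tags *blocking*. An *inclusion from $t$ to $u$* is a statement $+t(D)\subseteq+u(D)$ or $-t(D)\subseteq-u(D)$, where $t\ne u$.

**Theorem 5.** *Consider sceptical consequence under the stable, regular or L-stable semantics.*

*(a) The inclusions $+\partial^*(D)\subseteq+\sigma_{\partial^*}(D)$ and $-\sigma_{\partial^*}(D)\subseteq-\partial^*(D)$ hold throughout $\mathcal C_0$. Any other inclusion from $t$ to $u$ holds throughout $\mathcal C_0$ iff $t$ is propagating and the inclusion holds throughout $\mathcal C_0$ under the well-founded semantics.*

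*(b) No inclusion holds throughout $\mathcal C_1$.*

Together, Theorems 1 and 5 decide every inclusion between classical tags, on each of the four classes, under all seven semantics discussed by GM.

## 6 Related Work

The meta-programming approach is due to Maher and Governatori (1999) and Antoniou et al. (2000a). The latter paper gives an early chain of inclusions. Billington et al. (2010) proved an inclusion theorem for unannotated theories, which GM extended to the statement considered here. The acyclicity argument in Lemma 6 and the use of induction on stages come from this line of work.

Maher (2013; 2014) studied the relative inference strength of the unannotated well-founded logics, which differs from that of their Kunen counterparts. We claim no priority for comparisons between classical tags in the well-founded entry for $\mathcal P$ and $\mathcal C_0$.

Other finite hierarchies are known. Billington (2005) orders the proof algorithms of plausible logic, and the idea of assessing opposing evidence with a companion algorithm is present in his work on that logic. Governatori et al. (2012) order several auxiliary tags, one of which is essentially $\sigma_\partial$. Maher et al. (2020) compare a scalable logic with the classical ones. Some tags in these papers are not words in our sense, and our theorems do not cover them.

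Three of our tools are borrowed. The operation $\mathrm N$ of Appendix C is the familiar encoding of negation as failure by an attacking rule (see Antoniou et al. 2000b). The two stable models used for Theorem 5 come from the theory of signed programs (Turner 1994). Theorem 4 uses propagation with counters, as in Dowling and Gallier (1984) and Maher (2001). The linear bounds of Maher (2001) and Billington et al. (2010) concern logics with a single form of defeasibility.

## 7 Conclusion

Under the Kunen and well-founded semantics, relative inference strength is an alternating product of orders on three letters. The class of theories and the form of failure affect only those orders. This description extends the inclusion theorem to infinitely many logics and shows exactly where the original statement fails. With two changes to the meta-program, the ordering holds for all annotated theories under both semantics. Under Kunen's semantics, any fixed finite set of these logics can be combined at linear cost.

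## Appendix A: Inference Rules

Fix a literal $q$. For $X\subseteq R_{sd}[q]$ and $Y\subseteq R[{\sim}q]$, define three ways in which $X$ can win against $Y$:

$$\begin{array}{ll}
W_{\mathsf I}(X,Y):&\exists r\in X\ \forall s\in Y\ \ r>s,\\
W_{\mathsf T}(X,Y):&X\neq\emptyset\ \text{ and }\ \forall s\in Y\ \exists r\in X\ \ r>s,\\
W_{\mathsf S}(X,Y):&\exists r\in X\ \forall s\in Y\ \ s\not>r.
\end{array}$$

**Lemma 6.** *Each condition is preserved by enlarging $X$ and shrinking $Y$. Moreover, $W_{\mathsf I}$ implies $W_{\mathsf T}$, and $W_{\mathsf T}$ implies $W_{\mathsf S}$.*

*Proof.* Only the last claim needs an argument. Suppose $W_{\mathsf T}$ holds and $W_{\mathsf S}$ fails. Then every $r\in X$ has some $s\in Y$ and $\tilde r\in X$ with $\tilde r>s>r$. Since $X$ is finite and nonempty, $>$ has a cycle, a contradiction. ∎

For an interpretation $J$, put

$$\begin{array}{ll}
X_t^+(J)=\{r\in R_{sd}[q]: B_t(r)\text{ true}\},& Y_t^+(J)=\{s\in R[{\sim}q]:B_{t'}(s)\text{ not false}\},\\
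X_t^-(J)=\{r\in R_{sd}[q]: B_t(r)\text{ not false}\},& Y_t^-(J)=\{s\in R[{\sim}q]:B_{t'}(s)\text{ true}\}.
\end{array}$$

The inference conditions for $q$ in $J$ are as follows.

- $(+t)$: Either $\mathit{def}(q)$ is true, or both of the following hold: $W_{t_0}(X_t^+,Y_t^+)$; and $t_0=\mathsf S$ or $\mathit{def}({\sim}q)$ is false.
- $(-t)$: $\mathit{def}(q)$ is false, and at least one of the following holds: $W_{t_0}(X_t^-,Y_t^-)$ fails; or $t_0\ne\mathsf S$ and $\mathit{def}({\sim}q)$ is true.

**Lemma 7.** *For either program, let $J\subseteq\Phi(J)$. If $h_t(q)$ is true in $\Phi(J)$, then $(+t)$ holds in $J$. If it is false in $\Phi(J)$, then $(-t)$ holds in $J$. When $J=\Phi(J)$, both converses hold.*

*Proof.* By hypothesis, an atom true in $J$ has a clause with a true body, and all clauses of an atom false in $J$ have false bodies. By (c1) and (c2), it suffices to prove the following two implications, and their converses at a fixpoint.

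1. If $o_t(r)$ is false for some $r\in X_t^+$, then $W_{t_0}(X_t^+,Y_t^+)$ holds.
2. If $o_t(r)$ is true for all $r\in X_t^-$, then $W_{t_0}(X_t^-,Y_t^-)$ fails.

For $t_0=\mathsf I$ and $t_0=\mathsf S$, all four statements are direct readings of (c3) and (c4). Let $t_0=\mathsf T$.

For 1, falsity of $o_t(r)$ makes $e_t(s)$ true for each $s\in Y_t^+$, by (c5). By (c6), each such $s$ is inferior to a member of $X_t^+$. Conversely, suppose $W_{\mathsf T}(X_t^+,Y_t^+)$ holds at a fixpoint. Then all bodies of (c5) are false. By Lemma 6, choose $r$ witnessing $W_{\mathsf S}(X_t^+,Y_t^+)$. Any clauses (c4) for this $r$ also have false bodies, so $o_t(r)$ is false.

For 2, suppose $W_{\mathsf T}(X_t^-,Y_t^-)$ holds, and choose $r$ witnessing $W_{\mathsf S}(X_t^-,Y_t^-)$. No clause (c4) for $r$ has a true body. For $s\in Y_t^-$, the atom $e_t(s)$ has a body that is not false, so $e_t(s)$ is not false. Hence no body of (c5) is true either, and $o_t(r)$ is not true. Conversely, suppose $W_{\mathsf T}(X_t^-,Y_t^-)$ fails at a fixpoint. Either $X_t^-$ is empty, or some $s\in Y_t^-$ has $e_t(s)$ false. In the latter case (c5) makes every $o_t(r)$ true. ∎

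The conditions $(\pm t)$ mention only $\mathit{def}$-atoms and $h$-atoms, and they persist as $J$ grows. Apply Lemma 7 to the stages of $\Phi$, and its converse part to the least fixpoint. It follows that, given the values of $\mathit{def}$, *the Kunen conclusions are the least set closed under $(\pm t)$*. On $\mathcal C_1$ these conditions are the same for $\mathcal P$ and $\mathcal P^\circ$, which proves the agreement claimed in Section 3.

## Appendix B: Proofs of Results

### Sufficiency in Theorem 1

The (equality, equality) entries are trivial. Fix any other entry, a theory in its class, and a set $\mathcal T$ containing the tags to be compared. Every letter order is contained in the chain. So $t\sqsubseteq^\pm u$ implies $t_0\le u_0$, and in particular $u_0\ne\mathsf S$ implies $t_0\ne\mathsf S$.

**Lemma 8.** *Let $t\sqsubseteq^\pm u$ and let $L$ be a body element. Then $(\langle L\rangle_t,\langle L\rangle_u)$ is either $(h_v(a),h_w(a))$ with $v\sqsubseteq^\pm w$, or $(\mathtt{not}\ h_v(a),\mathtt{not}\ h_w(a))$ with $w\sqsubseteq^\mp v$.*

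*Proof.* For $\mathtt{free}\ a$ we have $(v,w)=(t,u)$.

For $d\ a$ we have $v=w$ unless $t_0\ne\mathsf S=u_0$. Among the entries that allow annotations, this happens only for (chain, chain). Then $(v,w)=(d,\mathsf Sd)$, and $d\sqsubseteq\mathsf Sd$ is precisely (2).

For a fail-expression in $\mathcal P$, the entry is (edge, edge) and $L=\mathtt{fail}\ d\ a$. Here $t_0=\mathsf S$ iff $u_0=\mathsf S$, so $v=w$. In $\mathcal P^\circ$, the expression $\mathtt{fail}\ d\ a$ gives $v=w$. The expression $\mathtt{fail}\ \mathtt{free}\ a$ gives $(v,w)=(t',u')$, and (3) applies. ∎

Let $\emptyset=M_0\subseteq M_1\subseteq\cdots$ be the stages of the Kunen or well-founded construction, with limit $M$. In both cases $M=\Phi(M)$ and $M_n\subseteq\Phi(M_n)$. For the well-founded stages, the latter holds because all bodies of an unfounded set are false once the set has been made false.

We prove by induction on $n$ that, for all $t,u\in\mathcal T$ and all $q$:

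- (i) if $t\sqsubseteq^+u$ and $h_t(q)$ is true in $M_n$, then $h_u(q)$ is true in $M$;
- (ii) if $t\sqsubseteq^-u$ and $h_u(q)$ is false in $M_n$, then $h_t(q)$ is false in $M$.

The case $n=0$ is vacuous. Assume (i) and (ii) for $n$. By Lemma 8, they also hold with $B_t(r)$ and $B_u(r)$ in place of $h_t(q)$ and $h_u(q)$.

*Step for (i).* Let $t\sqsubseteq^+u$ and let $h_t(q)$ be true in $M_{n+1}$. By Lemma 7, $(+t)$ holds in $M_n$. The induction hypothesis, applied to $t\sqsubseteq^+u$ and $u'\sqsubseteq^-t'$, gives

$$X_t^+(M_n)\subseteq X_u^+(M),\qquad Y_u^+(M)\subseteq Y_t^+(M_n).$$

Since $t_0\le u_0$, Lemma 6 shows that $(+u)$ holds in $M$. By Lemma 7, $h_u(q)$ is true in $M$.

*Step for (ii), Kunen's semantics.* Let $t\sqsubseteq^-u$ and let $h_u(q)$ be false in $M_{n+1}$. Then $(-u)$ holds in $M_n$. The induction hypothesis gives

$$X_t^-(M)\subseteq X_u^-(M_n),\qquad Y_u^-(M_n)\subseteq Y_t^-(M).$$

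By Lemma 6, failure of $W_{u_0}(X_u^-(M_n),Y_u^-(M_n))$ implies failure of $W_{t_0}(X_t^-(M),Y_t^-(M))$. The conditions on $\mathit{def}$ carry over because $t_0\le u_0$. Hence $(-t)$ holds in $M$, and $h_t(q)$ is false there.

*Step for (ii), well-founded semantics.* Let $U$ be the set of atoms false in $M_{n+1}$. It is unfounded with respect to $M_n$. Put

$$V=\{h_t(q): h_u(q)\in U\text{ for some }u\text{ with }t\sqsubseteq^-u\}.$$

It suffices to show that $V$ is unfounded with respect to $M$, since all its atoms are then false in $M$.

Take $h_t(q)\in V$, with a corresponding $u$. By (c1) for $u$, the atom $\mathit{def}(q)$ is false in $M_{n+1}$. So the body of (c1) for $t$ is false in $M$.

Now consider (c2) for $t$ and a rule $r$. The corresponding clause for $u$ has a literal false in $M_n$ or a positive atom in $U$. Three cases are immediate.

- If $u_0\ne\mathsf S$ and $\mathit{def}({\sim}q)$ is true in $M_n$, the clause for $t$ contains the same false literal.
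- If $B_u(r)$ is false in $M_n$, then $B_t(r)$ is false in $M$.
- If $B_u(r)$ has a positive atom in $U$, then $B_t(r)$ has one in $V$, by Lemma 8.

In the remaining case $B_u(r)$ is not false in $M_n$, and $o_u(r)$ is true in $M_n$. Some clause for $o_u(r)$, associated with a rule $s$, then has a body true in $M_n$. Since $u'\sqsubseteq^+t'$, the conjunction $B_{t'}(s)$ is true in $M$. We show that $o_t(r)$ is true in $M$, according to the type of that clause.

- *(c3).* Then $t_0=u_0=\mathsf I$, and (c3) applies for $t$.
- *(c4).* Then $s>r$. If $t_0=\mathsf I$, acyclicity gives $r\not>s$, and (c3) applies. Otherwise (c4) applies for $t$. Indeed, it could be absent only in $\mathcal P$ with $t_0=\mathsf T$ and $u_0=\mathsf S$, and no well-founded entry for $\mathcal P$ has $\mathsf T\le^-\mathsf S$.
- *(c5).* Then $u_0=\mathsf T$ and $e_u(s)$ is false in $M_n$. So $B_u(\tilde r)$ is false in $M_n$ for every $\tilde r\in R_{sd}[q]$ with $\tilde r>s$. In particular $r\not>s$, so (c3) applies if $t_0=\mathsf I$. If $t_0=\mathsf T$, each such $B_t(\tilde r)$ is false in $M$. Then $e_t(s)$ is false in $M$, and (c5) applies.

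Thus $\mathtt{not}\ o_t(r)$ is false in $M$, and $V$ is unfounded. ∎

### Proof of Corollary 2

By Theorem 1, the order of inference strength is induced by a product of three-element chains, with every second chain reversed. Ultimately periodic words are closed under the meets and joins of this product, so they form a distributive sublattice. Its extreme elements are $(\mathsf{IS})^\omega$ and $(\mathsf{SI})^\omega$.

A tag lies between $\delta$ and $\partial$ iff it has $\mathsf T$ at every even position and $\mathsf S$ or $\mathsf T$ at every odd position. The required isomorphism is $t\mapsto\{i:t_{2i+1}=\mathsf T\}$. Finally, every finite partial order embeds in the power set of a finite set. ∎

### Proof of Theorem 4

We compute the closure under $(\pm t)$ described in Appendix A.

*Bodies.* Keep a queue of newly decided atoms and, for each atom, a list of its occurrences in bodies. For each body keep its current value and the number of its literals that are not yet true. Each atom is decided at most once, so each occurrence is visited at most once.

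The $\mathit{def}$-atoms are computed first in this way, using also a count, for each head, of its bodies that are not yet false. After that, maintaining all the $B_t(r)$ costs $O(|\mathcal T|\cdot|D|)$ in total.

*Conflicts.* For each tag $t$, literal $q$ and sign, maintain the sets $X=X_t^\pm$ and $Y=Y_t^\pm$, their sizes, and the following counters.

- If $t_0=\mathsf I$, keep $c(r)=|\{s\in Y:r>s\}|$ for each $r\in R_{sd}[q]$. Also keep $n_k=|\{r\in X:c(r)=k\}|$ for $0\le k\le|R[{\sim}q]|$. Then $W_{\mathsf I}$ holds iff $n_{|Y|}>0$.
- If $t_0=\mathsf S$, do the same with $c(r)=|\{s\in Y:s>r\}|$. Then $W_{\mathsf S}$ holds iff $n_0>0$.
- If $t_0=\mathsf T$, keep $c(s)=|\{r\in X:r>s\}|$ for each $s\in R[{\sim}q]$, and $n_0=|\{s\in Y:c(s)=0\}|$. Then $W_{\mathsf T}$ holds iff $|X|>0$ and $n_0=0$.

Each condition $(\pm t)$ can now be tested in constant time. Inserting or deleting a rule $\rho$ costs $O(1+\deg\rho)$, where $\deg\rho$ is the number of superiority pairs containing $\rho$. The structures are initialised by insertions.

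Afterwards $X^+$ and $Y^-$ only grow, while $X^-$ and $Y^+$ only shrink. So a rule changes its membership at most once in each structure, and it takes part in at most $4|\mathcal T|$ structures. The total cost is

$$O\Big(|\mathcal T|\Big(|D|+\sum_{\rho\in R}(1+\deg\rho)\Big)\Big)=O(|\mathcal T|\cdot|D|).$$

Test each condition initially and after each update of its structure, and enqueue its conclusion when it first holds. The conditions persist under updates, so only members of the closure are enqueued. When the queue is empty, the computed set is closed. ∎

### Sufficiency in Theorem 5

Let $\Gamma(H)$ be the least model of the Gelfond–Lifschitz reduct of the program by a set $H$ of atoms. A partial stable model is given by its set $A$ of true atoms and its set $Z\supseteq A$ of non-false atoms, subject to $A=\Gamma(Z)$ and $Z=\Gamma(A)$. Stable models are both regular and L-stable.

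Let $D\in\mathcal C_0$. If there is no model of the chosen kind, all inclusions are trivial, so assume that there is one. The $\mathit{def}$-atoms have the same two-valued interpretation in every partial stable model. After substituting it, the program is a disjoint union of four *parts*, one for each pair $\{d,\sigma_d\}$ with $d$ principal. Its models of the chosen kind are exactly the unions of such models of the parts.

For $d\in\{\delta,\delta^*\}$, put the atoms $h_d,e_d,o_{\sigma_d}$ on side 1 and the atoms $h_{\sigma_d},o_d$ on side 2. Positive dependencies stay on one side, and negative dependencies cross sides. Hence each side of $\Gamma(H)$ depends only on the other side of $H$.

Let $(A,Z)$ be the well-founded model of this part, and use subscripts for the sides. It follows that $A_1\cup Z_2$ and $Z_1\cup A_2$ are stable models of the part. Every undefined atom is true in one of them and false in the other. Therefore *the conclusions with a propagating tag are exactly the well-founded ones*. Well-founded conclusions with any tag hold in all models. So every well-founded inclusion from a propagating tag remains valid.

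For the two remaining inclusions, take any partial stable model $(A,Z)$. Both $\partial^*$ and $\sigma_{\partial^*}$ have opponent $\partial^*$. By acyclicity, each body for $o_{\sigma_{\partial^*}}(r)$ is therefore a body for $o_{\partial^*}(r)$. Thus, for $H\in\{A,Z\}$, if $o_{\partial^*}(r)\notin H$ then $o_{\sigma_{\partial^*}}(r)\notin H$. Induction on derivations in the reduct shows that $h_{\partial^*}(q)\in\Gamma(H)$ implies $h_{\sigma_{\partial^*}}(q)\in\Gamma(H)$. So $f_q(\partial^*)\le f_q(\sigma_{\partial^*})$ in every model, which gives both inclusions. ∎

## Appendix C: Examples

The theories in this appendix have only defeasible rules, so all $\mathit{def}$-atoms are false. Each operation below adds rules for a fresh atom $b$ and leaves the values of existing atoms unchanged. The stated profile follows directly from (c1)–(c6), in every fixpoint of $\Phi$ for either program.

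| $b$ | Rules added | $f_b(t)$ |
|---|---|---|
| $a_1\wedge\dots\wedge a_k$ | $a_1,\dots,a_k\Rightarrow b$ | $\min_i f_{a_i}(t)$ |
| $a_1\vee\dots\vee a_k$ | $a_i\Rightarrow b$ for each $i$ | $\max_i f_{a_i}(t)$ |
| $[L]$ | $L\Rightarrow b$ | value of $\langle L\rangle_t$ |
| $\mathrm Na$ | $r:\ \Rightarrow b$ and $s:a\Rightarrow\neg b$, with $s>r$ | $1-f_a(t')$ |

An empty conjunction has value 1, and an empty disjunction has value 0. A profile that depends only on $t_0$ is written as the triple of its values at $\mathsf I,\mathsf T,\mathsf S$. We use three basic atoms.

- The rules $\Rightarrow x$ and $\Rightarrow\neg x$ give $f_x=(0,0,1)$.
- The rules $r_1,r_2:\ \Rightarrow y$ and $s_1,s_2:\ \Rightarrow\neg y$, with $r_1>s_1$ and $r_2>s_2$, give $f_y=(0,1,1)$.
- The rules $r_1:\ \Rightarrow z$, $\ s:\ \Rightarrow\neg z$ and $r_2:z\Rightarrow z$, with $r_2>s>r_1$, give $f_z=(0,\frac12,0)$ in the well-founded model of $\mathcal P$.

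The first two profiles hold for both programs under every semantics. For the third, suppose first that $t_0\ne\mathsf T$. Then $o_t(r_1)$ is true, and the clause for $r_2$ is a positive loop, so $h_t(z)$ is unfounded. If $t_0=\mathsf T$, the relevant clauses are

$$h_t(z)\leftarrow\mathtt{not}\ o_t(r_1),\qquad h_t(z)\leftarrow h_t(z),\mathtt{not}\ o_t(r_2),$$
$$o_t(r_i)\leftarrow\mathtt{not}\ e_t(s)\quad(i=1,2),\qquad e_t(s)\leftarrow h_t(z).$$

They have exactly three partial stable models, one for each value of $h_t(z)$. The least of these leaves $h_t(z)$ undefined.

### Necessity in Theorem 1

Call $a$ a *positive witness* for $(t,u)$ if $f_a(t)=1>f_a(u)$, and a *negative witness* if $f_a(t)>0=f_a(u)$. These refute the inclusions in (a) and (b), respectively. Suppose $t\not\sqsubseteq^\pm u$. We construct a witness of the same sign, by induction on the first position where the order is violated.

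Suppose this position is 0. The possibilities for $(t_0,u_0)$ are as follows.

- For $(\mathsf S,\mathsf I)$ and $(\mathsf S,\mathsf T)$ use $x$, and for $(\mathsf T,\mathsf I)$ use $y$. These witnesses have both signs and are available in every entry.
- The fork also excludes $(\mathsf T,\mathsf S)$. It occurs only as $\le^-$ in the well-founded entry for $\mathcal P$ and $\mathcal C_0$, where $z$ is a negative witness.
- The edge and equality orders exclude $(\mathsf I,\mathsf S)$ and $(\mathsf T,\mathsf S)$. In $\mathcal C_2$ and $\mathcal C_3$, the atom $[\mathtt{fail}\ \partial\ x]$ has profile $(1,1,0)$ and is a witness of both signs. In the well-founded entry for $\mathcal C_1$, the atom $[\delta\ z]$ has profile $(\frac12,\frac12,0)$ and is a negative witness. In the same entry, $[\delta\ \mathrm Nz]$ has profile $(1,1,\frac12)$ and is a positive witness.
- Equality also excludes $(\mathsf I,\mathsf T)$. In $\mathcal C_3$, the atom $[\mathtt{fail}\ \mathtt{free}\ y]$ has profile $(1,0,0)$ and is a witness of both signs.

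If the first violation is at a later position, then $u'\not\sqsubseteq^\mp t'$ by (3), with the violation one position earlier. By induction there is a witness $a$ of the opposite sign for $(u',t')$. Since $f_{\mathrm Na}(v)=1-f_a(v')$, the atom $\mathrm Na$ is a witness of the required sign for $(t,u)$. The operation $\mathrm N$ preserves each class of theories. ∎

### Proof of Theorem 3

Profiles are monotone by Theorem 1. For the converse, whenever $t\not\sqsubseteq u$, the preceding proof gives an atom $\mathrm N^kx$ or $\mathrm N^ky$ with value 1 at $t$ and 0 at $u$. Let $a_t$ be the conjunction of these atoms over all such $u\in\mathcal T$. By monotonicity, $f_{a_t}(u)$ is 1 if $t\sqsubseteq u$, and it is 0 otherwise.

Next take the rules $r:\ \Rightarrow m$ and $s:m\Rightarrow\neg m$, with $s>r$. Under either semantics, $h_t(m)$ can be decided only at a later stage than $o_t(r)$, and $o_t(r)$ no earlier than $h_{t'}(m)$. So no $h_t(m)$ is ever decided, and $f_m$ is constantly $\frac12$. A monotone map $f$ is then the profile of

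$$\bigvee_{f(t)=1}a_t\ \vee\bigvee_{f(t)=1/2}(a_t\wedge m),$$

and the theory constructed is in $\mathcal C_0$.

The classical tags consist of a least element, a greatest element, and two mutually incomparable chains of sizes 4 and 2 between them. Count the monotone maps by their values at the two extremes. There are $3$ maps where these values are equal, $2\cdot5\cdot3$ where they differ by $\frac12$, and $15\cdot6$ where they differ by 1. The total is 123. ∎

### Necessity in Theorem 5

We use one more basic theory: two atoms defined from each other by $a=\mathrm Nb$ and $b=\mathrm Na$. Its program has six disjoint even negative loops, which link $h_v(a)$ with $h_{v'}(b)$ for $v\in\{\partial,\partial^*,\delta,\delta^*,\sigma_\delta,\sigma_{\delta^*}\}$. Each loop independently gives $h_v(a)$ any of the three truth values. For $d\in\{\partial,\partial^*\}$ we have $f_a(\sigma_d)=f_a(d)$ and $f_b(\sigma_d)=f_b(d)$. The well-founded model leaves $a$ and $b$ undefined at every tag.

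In each example below, the only cycles are those for $a,b$ or those for $z$. All other atoms are evaluated acyclically from these. Hence every partial stable model extends to a stable model, and the three semantics coincide.

*(a)* Consider an inclusion from $t$ to $u$ that the theorem does not assert. There are three cases.

First, suppose it fails under the well-founded semantics. The witness constructed above is $\mathrm N^kx$, $\mathrm N^ky$ or $\mathrm N^kz$. For the first two, the well-founded model is two-valued, so it is the only model. For the third, the conclusion at $t$ is well-founded and holds in all models. The value at $u$ is $f_z(v)$ or $1-f_z(v)$ for a tag $v$ with $v_0=\mathsf T$. It is 0 in one stable model and 1 in another, so the inclusion fails.

Second, suppose $t$ is blocking and $u$ is propagating. In every stable model $f_a(t)\ne f_b(t)$. We therefore obtain $+t\,(a\vee b)$ and $-t\,(a\wedge b)$. Both atoms are undefined in the well-founded model. By Appendix B, neither has a conclusion with the propagating tag $u$.

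Third, suppose both tags are blocking and the inclusion holds under the well-founded semantics. By Theorem 1, the only such inclusion not asserted is $+\partial(D)\subseteq+\sigma_\partial(D)$. The atom $z\vee\mathrm Nz$ has value 1 at $\partial$ in every stable model. Its value at $\sigma_\partial$ is $1-f_z(\partial)$, which is 0 in some stable model.

*(b)* For an atom $c$ and a principal tag $d$, define

$$K_d\,c=[\partial\ \mathrm N[d\ c]],\qquad K_{\sigma_d}\,c=\mathrm N\,K_\delta\,\mathrm N[d\ c].$$

The atom $\mathrm N[d\ c]$ has value $1-f_c(d)$ at both $\partial$ and $\sigma_\partial$, and value $1-f_c(\sigma_d)$ at $\delta$. It follows that, for every classical tag $t$, the atom $K_tc$ has the constant profile $1-f_c(t)$.

Let $t\ne u$. If $\{t,u\}=\{d,\sigma_d\}$ for a principal tag $d$, put $c=[\delta\ a]$. Otherwise put $c=a$. In both cases $f_c(t)$ and $f_c(u)$ are governed by different loops, so all four pairs of values in $\{0,1\}$ occur in stable models.

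The atom $c\vee K_tc$ has value 1 at $t$ in every stable model, but value 0 at $u$ when $(f_c(t),f_c(u))=(1,0)$. The atom $c\wedge K_tc$ has value 0 at $t$ in every stable model, but value 1 at $u$ when $(f_c(t),f_c(u))=(0,1)$. The theory is in $\mathcal C_1$, so both inclusions from $t$ to $u$ fail on that class. ∎
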